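# A Cube-Root Law for Selfish Caching Games with Short Overlapping Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When caches have different owners, a network may have no stable content placement. We determine, up to a logarithmic factor, how close to stable a network with large caches and short request paths can be made. We work in the selfish caching game of Ma, Yeh and Huang, and assume that two requests for the same item follow the same path once they meet. Topology, demands, item sizes and server locations are arbitrary. Suppose that every cache has room for at least $c$ items and every path has at most $\alpha$ hops. We prove that there is a pure strategy profile in which no node can raise its caching gain by more than a factor $1+O((\alpha\ell^2/c)^{2/3})$, where $\ell$ is logarithmic in the numbers of nodes and items. For bounded $\alpha$, this is the worth of about $c^{1/3}$ items out of $c$, whereas randomized rounding of a fractional equilibrium loses about $c^{1/2}$. The exponent of $c$ is optimal, already on trees of diameter six and size polynomial in $c$. On trees of diameter six we also show that some dependence on the size of the instance is unavoidable, and that finding a $(1+\varepsilon_0)$-approximate equilibrium is PPAD-hard for a constant $\varepsilon_0>0$.

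**Index Terms.** Caching networks, selfish caching games, approximate Nash equilibrium, purification.

## I. Introduction

A caching network stores copies of content along the paths that requests follow, so that most requests are served before they reach a server. The value of a copy to a node depends on what other nodes store. If each cache is run for its owner's benefit, one change of contents can trigger others, and the process need not end.

Ma, Yeh and Huang [1] modeled this situation as a *selfish caching game* on a directed graph. They showed that a pure strategy Nash equilibrium (PSNE) can fail to exist. They obtained approximate equilibria when all items come from one server, and left open the conditions under which exact or approximate equilibria exist in general.

Their counterexample has caches that hold one item. A real cache holds a great many, and its owner will ignore a deviation that improves its payoff by a negligible fraction. This suggests two questions. *Do large caches make a network nearly stable, whatever its topology and demands? If so, at what rate?*

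A standard approach is to find an equilibrium in which items may be split, and then round it. Independent rounding disturbs a cache of capacity $c$ by about $\sqrt c$ items, and for a general fractional point no rounding method does better [12]. One might therefore expect a relative error of order $c^{-1/2}$. We show that for short overlapping paths and instances of polynomial size, the true order is $c^{-2/3}$, up to logarithms.

The improvement comes from changing the game before the fixed point is taken. Each cache is made to hold a few *pinned* items. The pins are arranged so that no node is ever exposed to many fractional decisions.

Our contributions are as follows.

- *Existence (Theorem 1).* Under the path overlap property of [1], there is a $\beta$-approximate PSNE with $\beta=1+O((\alpha\ell^2/c)^{2/3})$. Here $\alpha$ is the largest hop count, $c$ is the smallest cache capacity in units of the largest item, and $\ell$ is logarithmic in the numbers of nodes and items. Many servers, mixed request loops and unequal item sizes are allowed.
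- *Optimality (Theorem 2).* Some games on trees, with $\alpha\le6$ and size polynomial in $c$, require $\beta=1+\Omega(c^{-2/3})$.
- *Further limits (Theorem 3).* For a constant $\varepsilon_0>0$ and every large $c$, some very large trees with $\alpha\le6$ have no $(1+\varepsilon_0)$-approximate PSNE. On trees where Theorem 1 guarantees one, finding it is PPAD-hard.

Section II discusses earlier work, and Section III gives the model. Section IV presents the existence theorem and Section V the lower bounds. Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

**Selfish Caching Games.** Chun et al. [3] studied selfish replication without capacities. With capacities, pure equilibria exist when all nodes are equidistant [4], when access costs form an ultrametric [5], and in a model where nodes share only with their neighbors [6]. Gopalakrishnan et al. [5] also proved that deciding existence is NP-complete in general, and that a fractional version of their game is PPAD-complete.

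The game of [1] uses the fixed-path model of Ioannidis and Yeh [2]. Its approximate equilibria assume a single server. Nodes can then decide one after another, and the approximation comes only from solving knapsack problems. We know of no published bound for this game that improves with cache size.

**Purification and Rounding.** Convexifying an economy and rounding the resulting equilibrium goes back to Starr [7], and underlies the results of Budish [8] and Nguyen and Vohra [9]. Kalai [10] and Azrieli and Shmaya [11] purify equilibria of large games by independent sampling. Discrepancy theory gives sharp square-root bounds for the rounding step [12], [13]. Our fixed-point and sampling steps follow this tradition.

The new ingredient is the pinning lemma of Section IV-D. It uses a theorem of Carl and Pajor [14] and a greedy covering procedure in the spirit of the container method of Kleitman and Winston [16]. Theorem 2 uses a many-player form of matching pennies, as do the examples in [11], with a matrix of Kashin type [15]. Theorem 3 uses the Pure-Circuit problem [17], the reconstruction argument of Dinur and Nissim [18], and Huffman's hazard-free circuits [19].

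## III. System Model

We use the model of [1]. The network is a directed graph on a set $V$ of $n$ nodes, with nonnegative edge costs. Each item $i\in\mathcal I$ has a size $L_i\in(0,1]$ and a nonempty set of designated servers, which store it outside their caches.

### A. Caching Strategies

Node $s$ chooses $x_s\in\{0,1\}^{\mathcal I}$ subject to $\sum_iL_ix_{si}\le c_s$. A node with $c_s=0$ has no cache. Every other node has $c_s\ge c$.

### B. Content Requests

Node $s$ requests item $i$ at rate $\lambda_{(s,i)}\ge0$. The request follows a fixed simple path $p^{(s,i)}$, whose last node, and no other, is a designated server of $i$. It stops at the first copy of $i$. We write
$$\alpha=\max\Big\{1,\ \max_{s,i}|p^{(s,i)}|-1\Big\},\qquad \ell=\log_2(2n|\mathcal I|).$$

**Definition 1 (Path Overlap Property [1]).** Whenever $u$ lies on $p^{(s,i)}$, the part of $p^{(s,i)}$ from $u$ onward is $p^{(u,i)}$.

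The property holds whenever each node has a single next hop for each item. It places no restriction on how the paths of different items interact.

### C. Routing Costs

Let $q_{si}(x)$ be $\lambda_{(s,i)}$ times the cost of carrying $i$ back to $s$ from the first node after $s$ on $p^{(s,i)}$ that stores it. Put $q_{si}=0$ if $s$ is a server of $i$. This is the *value* of item $i$ to $s$. It does not depend on $x_s$, and it cannot increase when other nodes add copies. The *caching gain* of $s$ is
$$g_s(x)=\sum_{i\in\mathcal I}\big[q_{si}(0)-(1-x_{si})\,q_{si}(x)\big].\tag{1}$$

## IV. Selfish Caching Game

### A. Game Modeling

The players are the nodes, the strategies are the feasible vectors $x_s$, and the payoffs are the gains (1).

**Definition 2 ($\beta$-Approximate PSNE).** A feasible profile $x$ is a $\beta$-approximate PSNE if $g_s(x_s',x_{-s})\le\beta\,g_s(x)$ for every $s$ and every feasible $x'_s$. A PSNE is the case $\beta=1$.

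A $2$-approximate PSNE always exists. Let each $x_s$ maximize $\sum_ix_{si}q_{si}(0)$. Then
$$g_s(x'_s,x_{-s})\le g_s(0,x_{-s})+\sum_ix_{si}q_{si}(0)\le2g_s(x).\tag{2}$$

### B. Two Examples with No PSNE

The first example shows that approximation is needed even on a line.

**Example 1.** Take the path $o_1,u,v,w,o_2$ with unit costs in both directions. Nodes $u,v,w$ have capacity one, and there are three unit items. Node $o_1$ serves items 1 and 3, and $o_2$ serves item 2. The positive rates are
$$\lambda_{(u,1)}=5,\quad\lambda_{(u,2)}=2,\quad\lambda_{(v,1)}=4,\quad\lambda_{(v,3)}=3,\quad\lambda_{(w,1)}=2,\quad\lambda_{(w,2)}=3.$$
In a PSNE, each cache would hold one of the two items it requests. Comparing values gives three conditions:

- $v$ holds item 1 if and only if $u$ does not (value 8 or 4, against 6);
- $w$ holds item 2 if and only if $v$ holds item 1 (value 3, against 2 or at least 4);
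- $u$ holds item 1 if and only if $w$ holds item 2 (value 5, against 4 or 6).

These are contradictory, so there is no PSNE.

Theorem 2 of [1] asserts that a PSNE exists when requests traverse no directed loop on three or more nodes. Example 1 shows that this hypothesis is insufficient. The assertion does hold if loops on two nodes are excluded too, since nodes can then decide in a topological order.

The second example shows that without path overlap, large caches do not bring $\beta$ close to 1.

**Example 2.** Take three caches $s\in\mathbb Z_3$ of integer capacity $c$, a server $o$, and $2c$ unit items that every cache requests at rate one. Node $s$ uses the path $(s,s+1,o)$. Edges between caches cost 0 and edges at $o$ cost 1.

If $Y_s$ is the content of cache $s$, then $g_s=|Y_{s+1}|+|Y_s\setminus Y_{s+1}|$, and a best response earns $|Y_{s+1}|+c$. The three sets $Y_s\setminus Y_{s+1}$ are disjoint, so one has size at most $2c/3$. Hence $\beta\ge6/5$ for every $c$.

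### C. Existence of an Approximate PSNE

**Theorem 1.** *There is an absolute constant $C$ such that every selfish caching game with the path overlap property has a $\beta$-approximate PSNE with*
$$\beta=1+C\left(\frac{\alpha\ell^2}{c}\right)^{2/3}.$$

*Proof.* See Appendix A. ∎

In the proof, each cache has a threshold and stores the items whose value per unit size exceeds it. A fixed point makes the expected loads match the capacities. Randomness enters through *ties*, where a value equals a threshold, and generically each cache has at most one tie. However, all the items that one node might store can be tied at different upstream caches. Its load then fluctuates by about $\sqrt c$.

Suppose that each cache may pin about $D$ items, which it stores regardless of its threshold. We show that a node interested in about $c$ items can then be shielded from all but about $c/D+D^2$ ties, ignoring $\alpha$ and $\ell$. Its load fluctuates by the square root of this number, and $D=c^{1/3}$ balances the fluctuation against the cost of the pins. A final top-up step handles nodes that are interested in far more than $c$ items.

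Without the pins and the top-up, the proof reduces to the standard argument and gives $1+O(\sqrt{\ell/c})$ for any $\alpha$. Up to logarithms, Theorem 1 is stronger when $\alpha<c^{1/4}$.

### D. The Pinning Lemma

The pins cannot be chosen after the fixed point is known, because they move it. They must be specified for all threshold vectors at once. But then a pin that is about to switch on or off acts as a new tie. The following lemma overcomes this difficulty.

Let $X$ be a compact metric space. Let $\Omega$ be a finite set of *elements*, partitioned among at most $n$ *owners*. Each element has a weight $L_e\in(0,1]$, and $L(T)=\sum_{e\in T}L_e$. Let $\mathcal T$ be a family of $N\ge1$ subsets of $\Omega$, called *test sets*. Assume $\ell\ge\log_2(2\max\{n,N\})$. For an integer $D\ge1$, put
$$f_T=\frac{L(T)}D+C_1\ell^2D^2,$$
where $C_1$ is an absolute constant fixed in Appendix B.

**Lemma 1 (Pinning).** *Let $Z_e\subseteq X$, $e\in\Omega$, be closed sets that are disjoint for distinct elements of the same owner. Then there are closed sets $P_e,Q_e$ with $P_e\cup Q_e=X$ such that, for every $\tau\in X$:*

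*(a) for each owner, its elements with $\tau\in P_e$ have total weight at most $24\ell^2D$;*

*(b) for each $T\in\mathcal T$, the elements of $T$ with $\tau\in Q_e\cap(Z_e\cup P_e)$ have total weight at most $15\ell f_T$.*

*Proof.* See Appendix B. ∎

In the application, $e$ may be tied on $Z_e$, may be pinned on $P_e$, and may be left unpinned on $Q_e$. We call $e$ *unsettled at $\tau$* if $\tau\in Q_e\cap(Z_e\cup P_e)$. Thus (b) counts both the surviving ties and the switching pins.

## V. Lower Bounds

### A. Simulating Threshold Networks

A *simple tree game* is a game on a tree of diameter at most six, with unit edge costs, unit items, one server per item, and the same integer capacity $c$ at every cache. It has $\alpha\le6$ and satisfies the path overlap property.

**Definition 3 (Threshold Network).** An $(R,F)$-network is a finite set of gates. Each gate $\gamma$ owns $R$ items and has an integer bias $b_\gamma$. It also has a set $J_\gamma$ of input items, owned by other gates, with signs $\sigma_{\gamma i}=\pm1$. We require $|J_\gamma|/R+|b_\gamma|\le F$.

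A *state* assigns $z_i=\pm1$ to each item. The *output* and the *field* of $\gamma$ are
$$\xi_\gamma=\frac1{2R}\sum_{i\text{ owned by }\gamma}z_i\in\big[-\tfrac12,\tfrac12\big],\qquad t_\gamma=b_\gamma+\frac1{2R}\sum_{i\in J_\gamma}\sigma_{\gamma i}z_i.$$
The state is *consistent* if, for every gate, $t_\gamma\ge2$ implies $\xi_\gamma\ge\frac14$, and $t_\gamma\le-2$ implies $\xi_\gamma\le-\frac14$.

**Lemma 2.** *Given an $(R,F)$-network with $k$ gates and an integer $c\ge(F+1)R$, there is a simple tree game with $3k+1$ nodes and $O(kc)$ items in which every $(1+\frac R{240c})$-approximate PSNE yields a consistent state. The construction and the decoding take time polynomial in $k$ and $c$.*

*Proof.* See Appendix C. ∎

### B. Optimality of the Exponent

**Theorem 2.** *There is a constant $\delta>0$ such that, for every sufficiently large integer $c$, some simple tree game with $O(c^{2/3})$ nodes and $O(c^{5/3})$ items has no $(1+\delta c^{-2/3})$-approximate PSNE.*

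*Proof.* See Appendix D. ∎

For instance, let $\beta^*(c)$ be the best factor attainable in all games with path overlap, $\alpha\le6$ and $n|\mathcal I|\le c^3$. Theorems 1 and 2 give
$$\Omega(c^{-2/3})\ \le\ \beta^*(c)-1\ \le\ O(c^{-2/3}\log^{4/3}c).$$
The same holds with any larger constants in place of 6 and 3.

### C. Network Size and Computation

The next theorem shows that $\ell$ cannot be removed from Theorem 1, and that an efficient version of that theorem is unlikely.

**Theorem 3.** *There is a constant $\varepsilon_0>0$ with the following properties.*

*(a) For every integer $c\ge77$, some simple tree game, of unrestricted size, has no $(1+\varepsilon_0)$-approximate PSNE.*

*(b) Finding a $(1+\varepsilon_0)$-approximate PSNE is PPAD-hard, even in simple tree games for which Theorem 1 guarantees one.*

*Proof.* See Appendix E. ∎

## VI. Conclusion

With overlapping paths of bounded length, and polynomially many nodes and items, the unavoidable relative incentive to deviate is $c^{-2/3}$ up to a logarithmic factor. The upper bound holds for every topology and demand pattern, and trees already attain the exponent.

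We have not determined the correct dependence on $\alpha$ or the correct power of $\ell$. In particular, we do not know whether the exponent $2/3$ survives when $\alpha$ is a power of $c$. Lemma 1 makes no reference to caching, so it may also be useful in other equilibrium problems where a few decisions can be overridden.

## Appendix A: Proof of Theorem 1

All implied constants are absolute. Put $\varepsilon=(\alpha\ell^2/c)^{2/3}$. By (2), we may assume that $\varepsilon$ is below a sufficiently small absolute constant. Then $c\ge\ell^2$, and $D=\lceil(\alpha^2c/\ell^2)^{1/3}\rceil$ satisfies
$$\ell^2D\le2\varepsilon c,\qquad \alpha/D^2\le\varepsilon/\alpha.\tag{3}$$
Let $S$ be the set of nodes with a cache, which we may assume is nonempty. For $s\in S$ we also have $\varepsilon c_s\ge c_s^{1/3}\ell^{4/3}\ge\ell$.

We use Bernstein's inequality in the following form. A sum of independent $[0,1]$-valued variables, with variance $\sigma^2$, is within $O(\sigma\sqrt\ell+\ell)$ of its mean except with probability $1/(4n)$. Since $\sigma^2$ is at most the mean, the sum is then at most twice its mean plus $O(\ell)$.

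**Step 1: Generic values.** Choose small numbers $\eta_i>0$, and define the *densities*
$$a_{si}(x)=q_{si}(x)/L_i+\eta_i,\qquad v_{si}=a_{si}(0).$$
Let $A_{si}$ be the finite set of values that $a_{si}$ takes. For generic $\eta$, the sets $A_{si}$, $i\in\mathcal I$, are pairwise disjoint for each $s$. We prove the theorem for the payoffs
$$\tilde g_s(x)=\sum_iL_i\big[v_{si}-(1-x_{si})a_{si}(x)\big]=g_s(x)+\sum_iL_i\eta_ix_{si}.$$
There are finitely many profiles, so letting $\eta\to0$ proves it for $g_s$.

Say that $s$ *wants* $i$ at threshold $\theta$ if $v_{si}\ge\theta$. Let $K_s(\theta)$ be the total size of the wanted items. This is a nonincreasing step function with jumps at most 1. Linear interpolation gives a continuous $k_s$ with $K_s\le k_s\le K_s+1$.

**Step 2: Pins.** Let $\pi(s,i)$ consist of $s$ and the intermediate nodes of $p^{(s,i)}$ that have caches. Then $|\pi(s,i)|\le\alpha$. By path overlap, each $u\in\pi(s,i)\setminus\{s\}$ has a shorter path for $i$ than $s$ has, and $\pi(u,i)\subseteq\pi(s,i)$.

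Let $H$ exceed all densities. Apply Lemma 1 with $X=[0,H]^S$ and $\Omega=S\times\mathcal I$. The element $(u,i)$ has owner $u$, weight $L_i$, and $Z_{(u,i)}=\{\tau:\tau_u\in A_{ui}\}$. The test sets are the nonempty sets of the form
$$T_{s,\theta}=\{(u,i):v_{si}\ge\theta,\ u\in\pi(s,i)\}.$$
There are at most $n|\mathcal I|$ of them, and $L(T_{s,\theta})\le\alpha K_s(\theta)$.

Call $i$ *pinnable* at $s$ if $\tau\in P_{(s,i)}$. By Lemma 1(a) and (3), the pinnable items at $s$ have total size at most $24\ell^2D\le48\varepsilon c$.

A placement $z\in\{0,1\}^S$ of item $i$ is *admissible at $\tau$* if every $u\in S$ satisfies at least one of the following:

- $\tau\in P_{(u,i)}$ and $z_u=1$;
- $\tau\in Q_{(u,i)}$, and $u$ obeys its threshold: $z_u=1$ if $a_{ui}(z)>\tau_u$, and $z_u=0$ if $a_{ui}(z)<\tau_u$.

An admissible placement can be built by treating the nodes in order of increasing path length. Each placement is admissible on a closed set of $\tau$.

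If $(u,i)$ is not unsettled, then either $z_u=1$ is forced, or $u$ must obey its threshold and has no tie on $i$. Induction on path length gives the following fact.

$(\ast)$ *If no $(u,i)$ with $u\in\pi(s,i)$ is unsettled at $\tau$, then $z_s$ is the same in all admissible placements of $i$.*

**Step 3: A fixed point.** For a large absolute constant $C_2$, define the continuous *reserve*
$$r_s(\theta)=C_2\min\big\{\varepsilon c+\varepsilon k_s(\theta)/\alpha,\ \sqrt{c_s\ell}\big\}.$$
Let $\Lambda(\tau)$ be the set of vectors $\sum_iL_i\,\mathbb Ez^i$, where each $z^i$ is a random placement of $i$ that is admissible at $\tau$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem, applied on $X\times[0,|\mathcal I|]^S$, gives a fixed point $(\tau,\mu)$ of
$$(\tau,\mu)\mapsto\Big(\arg\max_{\tau'\in X}\sum_s\tau'_s\big(\mu_s+r_s(\tau_s)-c_s\big)\Big)\times\Lambda(\tau).$$

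Write $r_s=r_s(\tau_s)$ and $K_s=K_s(\tau_s)$. If $\mu_s+r_s>c_s$, then $\tau_s=H$, so $s$ holds only pinnable items. This gives $\mu_s+r_s\le(48\varepsilon+C_2\sqrt\varepsilon)c_s<c_s$, a contradiction. If $\mu_s+r_s<c_s$, then $\tau_s=0$. Hence
$$\mu_s+r_s\le c_s,\quad\text{with equality if }\tau_s>0.\tag{4}$$

**Step 4: Rounding.** Sample the placements $z^i$ independently. The variance $\sigma_s^2$ of the load of $s$ is at most $\mu_s\le c_s$. It is also at most the total size of the items for which $z^i_s$ is not constant.

Such an item is pinnable at $s$ if $s$ does not want it. If $s$ wants it, then by $(\ast)$ it has an unsettled element in $T_{s,\tau_s}$. Lemma 1 therefore gives
$$\sigma_s^2=O\big(\ell\alpha K_s/D+\ell^3D^2\big).$$
Since $\ell\sqrt{\alpha K_s/D}\le\ell^2D+\alpha K_s/D^2$, it follows from (3) that
$$\sigma_s\sqrt\ell+\ell=O\Big(\min\big\{\varepsilon c+\varepsilon K_s/\alpha,\ \sqrt{c_s\ell}\big\}\Big).$$
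The implied constant does not depend on $C_2$. So, for large $C_2$, some outcome has every load within $r_s$ of its mean.

Fix such an outcome $x$. By (4), it is feasible. If $\tau_s>0$, the free space $\kappa_s$ of cache $s$ satisfies
$$\kappa_s\le2r_s\le\min\big\{4C_2\varepsilon c_s+2C_2\varepsilon K_s/\alpha,\ 2C_2\sqrt{c_s\ell}\big\}.\tag{5}$$
By admissibility,
$$a_{si}(x)\le\tau_s\ \text{ if }x_{si}=0,\qquad a_{si}(x)\ge\tau_s\ \text{ if }x_{si}=1\text{ and }i\text{ is not pinnable at }s.\tag{6}$$

**Step 5: Top-up.** Consider a node with $\tau_s>0$ and $\kappa_s>8C_2\varepsilon c_s$. By (5), $K_s\ge2c_s$. So the items that $s$ wants but does not hold have total size $U_s\ge K_s/2$. Add each of them to cache $s$ with probability
$$p_s=\frac{\kappa_s-4C_2\varepsilon c_s}{U_s}\le\frac{4C_2\varepsilon}\alpha.$$
Other nodes add nothing, and all choices are independent. Let $x'$ be the result. Call $i$ *disturbed* at $s$ if $x'_{si}=1$ and some node of $\pi(s,i)\setminus\{s\}$ added $i$.

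For each $s$ with $\tau_s>0$, each of the following fails with probability at most $1/(4n)$.

(i) *Cache $s$ is feasible and has free space $O(\varepsilon c_s)$.* This needs proof only if $s$ tops up. By (5), the added size has mean at most $2C_2\sqrt{c_s\ell}$. Its deviation is therefore $O(\sqrt{C_2}\,c_s^{1/4}\ell^{3/4}+\ell)=O(\sqrt{C_2}\,\varepsilon c_s)$. For large $C_2$, this is below the margin $4C_2\varepsilon c_s$.

(ii) *The items disturbed at $s$ have total size $O(\varepsilon c_s)$.* Each item is added upstream with probability at most $4C_2\varepsilon$, independently of the choices of $s$. The expected load of $s$ is at most $c_s$, and different items are independent.

(iii) *The items added by $s$ satisfy*
$$\sum_{i\text{ added}}L_i\big(\tau_s-a_{si}(x)\big)=O\big(\varepsilon\tilde g_s(x)+\ell\tau_s\big).$$
By (6), each term lies in $[0,\tau_s]$. It is also at most $L_i(v_{si}-a_{si}(x))$, which is the contribution of $i$ to $\tilde g_s(x)$. So the sum has mean at most $p_s\tilde g_s(x)$.

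Fix an outcome $x'$ for which all these statements hold. It is feasible.

**Step 6: Deviations.** Fix $s$, and write $a'_i=a_{si}(x')\le a_{si}(x)$. By (6), every item that $s$ does not hold has $a'_i\le\tau_s$. Let $\kappa'_s$ be the remaining free space. A feasible deviation $x''_s$ raises the payoff by
$$\sum_iL_ia'_i(x''_{si}-x'_{si})\ \le\ \tau_s\kappa'_s+\sum_{i:\,x'_{si}=1}L_i(\tau_s-a'_i)^+.\tag{7}$$
The right side is zero if $\tau_s=0$, so let $\tau_s>0$.

The free space, the pinnable items and the disturbed items contribute $O(\varepsilon\tau_sc_s)$ to (7). Every other item held by $s$ has $a_i'=a_{si}(x)$. If it was already held in $x$, it contributes zero by (6). Otherwise it is covered by (iii). Since $\tilde g_s(x)\le\tilde g_s(x')$ and $\ell\le\varepsilon c_s$, the right side of (7) is
$$O\big(\varepsilon\tau_sc_s+\varepsilon\tilde g_s(x')\big).$$

Finally, each held item that is not pinnable contributes $L_iv_{si}\ge L_i\tau_s$ to $\tilde g_s(x')$, and all other contributions are nonnegative. By (i), $\tilde g_s(x')\ge\tau_sc_s/2$. So no deviation gains more than $O(\varepsilon)\tilde g_s(x')$. ∎

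## Appendix B: Proof of Lemma 1

Carl and Pajor [14] proved the following, for an absolute constant $C_0$. For every linear map $W$ from $\ell_1^N$ to a Hilbert space and every integer $k\ge1$, there is a subspace $E$ of codimension less than $k$ on which $W$ has norm at most $C_0\|W\|\sqrt{\log(1+N/k)/k}$.

Take $U=E^\perp$. By duality, $\operatorname{dist}_\infty(W^*b,U)=\max\{\langle W\mu,b\rangle:\mu\in E,\ \|\mu\|_1\le1\}$. So for any vectors $(w_T)_{T\in\mathcal T}$, there is a subspace $U\subseteq\mathbb R^{\mathcal T}$ of dimension less than $k$ such that, for all $b$,
$$\operatorname{dist}_\infty\big((\langle w_T,b\rangle)_T,\ U\big)\le C_0\sqrt{\ell/k}\ \max_T\|w_T\|_2\ \|b\|_2.\tag{8}$$
We set $C_1=16C_0^2$.

We first construct fractional pins that depend on only a few real parameters.

**Lemma 3.** *Let $t>0$, and let $b_e:X\to[0,1]$ be continuous functions with $\sum_eL_eb_e\le t$ everywhere. Then there are an integer $d\le t/(4\ell)$, a continuous map $y:X\to\mathbb R^d$, and a locally Lipschitz map $\varphi:\mathbb R^d\to[0,1]^\Omega$ such that, for all $\tau\in X$ and $T\in\mathcal T$,*
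$$\sum_{e\in\Omega}L_e\varphi_e(y(\tau))\le Dt,\qquad\sum_{e\in T}L_eb_e(\tau)\big(1-\varphi_e(y(\tau))\big)\le5f_T.\tag{9}$$

*Proof.* Let $w_T\in\mathbb R^\Omega$ have entries $\sqrt{L_e}/f_T$ on $T$ and zero elsewhere. Then
$$\|w_T\|_2^2=L(T)/f_T^2\le D/f_T\le1/(C_1\ell^2D).$$
Apply (8) with $k=\lfloor t/(4\ell D)\rfloor+1$. The subspace $U$ has dimension at most $t/(4\ell D)$, and the distance in (8) is at most $\frac12$ whenever $\|b\|_2^2\le t$. Identify $\mathbb R^d$ with $U^D$.

*The map $\varphi$.* Given $(y^1,\dots,y^D)\in U^D$, start from $\varphi=0$ and run $D$ rounds. In round $j$, visit the test sets in a fixed order. On reaching $T$, let $\Gamma$ be the increase of $\sum_{e\in T}L_e\varphi_e$ since the round began. Put
$$\nu=\min\big\{1,\ (y^j_T-\Gamma/f_T-2)^+\big\},$$
and replace $\varphi_e$ by $\varphi_e+\nu(1-\varphi_e)$ for all $e\in T$. The final vector is a locally Lipschitz function of $(y^1,\dots,y^D)$ alone.

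*The map $y$.* Call $\sum_{e\in T}L_eb_e(\tau)(1-\varphi_e)$ the *residual* of $T$. Suppose that $y^1(\tau),\dots,y^{j-1}(\tau)$ have been defined and are continuous. Let $h_T(\tau)$ be the residual at the start of round $j$, divided by $f_T$.

Then $h$ is continuous. Also $h_T$ is the inner product of $w_T$ with the vector $(\sqrt{L_e}\,b_e(1-\varphi_e))_e$, whose squared norm is at most $t$. So $h(\tau)$ is within $\frac12$ of some point of $U$, and that point is within 1 of $h$ on a neighborhood of $\tau$. A partition of unity gives a continuous $y^j:X\to U$ with $\|y^j-h\|_\infty\le1$.

*The first bound in (9).* If $\nu>0$ at a visit to $T$, the current residual of $T$ is at least
$$f_Th_T-\Gamma\ge f_T(y^j_T-1)-\Gamma>f_T.$$
The update therefore lowers the residual of $\Omega$ by at least $\nu f_T$. It raises $\sum_eL_e\varphi_e$ by at most $\nu L(T)\le\nu Df_T$. The residual of $\Omega$ starts at $t$ or less, so the total rise is at most $Dt$.

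*The second bound in (9).* Suppose that the final residual of $T$ exceeds $5f_T$. Residuals never increase, so in every round $h_T>5$ and $y^j_T>4$. Also $\nu<1$ at every visit to $T$, since $\nu=1$ would make its residual zero. Hence $\Gamma>f_T$ in every round. After $D$ rounds, $\sum_{e\in T}L_e\varphi_e>Df_T\ge L(T)$, which is impossible. ∎

We now turn fractional pins into actual pins. Say that a family of closed sets $(Z_e)$ has *type $(m,w)$* if, for every $\tau$, the elements with $\tau\in Z_e$ belong to at most $m$ owners, with at most $w$ elements each.

**Lemma 4.** *Let $(Z_e)$ have type $(m,w)$, where $m>0$ and $1\le w\le\ell$. Then there are closed sets $P_e,Q_e,Z'_e$ with $P_e\cup Q_e=X$ and $P_e\cap Q_e\subseteq Z'_e$, such that $(Z'_e)$ has type $(m/2,w+1)$ and, for every $\tau$:*

*(a) each owner's elements with $\tau\in P_e$ have weight at most $24wD$;*

*(b) the elements of each $T\in\mathcal T$ with $\tau\in(Z_e\cap Q_e)\setminus Z'_e$ have weight at most $15f_T$.*

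*Proof.* Put $t=mw$. No point lies in more than $t$ of the sets $Z_e$. By compactness, the same holds for sufficiently small open neighborhoods of them. Choose continuous $b_e:X\to[0,1]$ that equal 1 on $Z_e$ and vanish outside these neighborhoods. Apply Lemma 3, and write $\psi_e(\tau)=\varphi_e(y(\tau))$.

A locally Lipschitz image of $\mathbb R^d$ in $\mathbb R^{d+1}$ has measure zero. So we can choose $\theta\in(\frac13,\frac23)^\Omega$ such that no $\tau$ satisfies $d+1$ of the equations $\psi_e(\tau)=\theta_e$. By compactness, there is $\zeta>0$ such that every $\tau$ satisfies $|\psi_e(\tau)-\theta_e|\le\zeta$ for at most $d$ elements. Note that $d\le t/(4\ell)\le m/4$.

For an owner $u$ with nonempty element set $\Omega_u$, define the continuous functions
$$G_u=\min_{e\in\Omega_u}\frac{|\psi_e-\theta_e|}\zeta,\qquad M_u=\frac1{4wD}\sum_{e\in\Omega_u}L_e\psi_e,\qquad\chi_u=\min\{1,\,G_u,\,2-M_u\}.$$
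Let $B_u$ be the closed set where $G_u\le1$ or $M_u\ge1$. Outside $B_u$ we have $\chi_u=1$. By (9), $\sum_uM_u\le m/4$. So every point lies in at most $d+m/4\le m/2$ of the sets $B_u$.

Give the elements distinct ranks $\rho_e\in(0,1)$. For $e\in\Omega_u$, put
$$P_e=\{\psi_e\ge\theta_e\text{ and }\chi_u\ge\rho_e\},\qquad Q_e=\{\psi_e\le\theta_e\text{ or }\chi_u\le\rho_e\},$$
$$Z'_e=(Z_e\cap B_u)\cup(P_e\cap Q_e).$$
These sets are closed, and $P_e\cup Q_e=X$. In words, an owner releases its pins one at a time as it nears a switching point or becomes overloaded.

If $\psi_e=\theta_e$ at a point, then $\chi_u\le0$ there, so the point is not in $P_e$. Hence $\chi_u=\rho_e$ on $P_e\cap Q_e$. These intersections therefore lie in $B_u$, and they are disjoint for distinct $e\in\Omega_u$. So $(Z'_e)$ has type $(m/2,w+1)$.

For (a), if $\tau\in P_e$ for some $e\in\Omega_u$, then $M_u(\tau)<2$. Every such element has $\psi_e(\tau)>\frac13$. Their weight is thus at most $3\cdot2\cdot4wD$.

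For (b), if $\tau\in(Z_e\cap Q_e)\setminus Z'_e$, then $\tau\notin B_u$ and $\chi_u(\tau)=1$. So $\psi_e(\tau)\le\theta_e<\frac23$, while $b_e(\tau)=1$. The claim follows from (9). ∎

*Proof of Lemma 1.* The family $Z^0_e=Z_e$ has type $(n,1)$. For $j=0,\dots,\lfloor\log_2n\rfloor$, apply Lemma 4 to the family $(Z^j_e)$, which has type $(n/2^j,j+1)$. This gives $P^j_e$, $Q^j_e$ and $Z^{j+1}_e$. There are at most $\ell$ stages. In the last family every set is empty, because its bound on the number of owners is less than one.

Put $P_e=\bigcup_jP^j_e$ and $Q_e=\bigcap_jQ^j_e$. These closed sets cover $X$, and (a) follows by summing over the stages.

Let $e$ be unsettled at $\tau$. Then $\tau\in Z^0_e$, or $\tau\in P^j_e\cap Q^j_e\subseteq Z^{j+1}_e$ for some $j$. For the largest $j$ with $\tau\in Z^j_e$, we have $\tau\in(Z^j_e\cap Q^j_e)\setminus Z^{j+1}_e$. Summing Lemma 4(b) over the stages proves (b). ∎

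## Appendix C: Proof of Lemma 2

**Construction.** The tree has a hub $h$ and, for each gate $\gamma$, a leg $h,r_\gamma,\gamma,o_\gamma$. The *relay* $r_\gamma$ and the node $\gamma$ have capacity $c$. The other nodes have no cache. The items owned by $\gamma$ are served by $o_\gamma$. Put
$$U_\gamma=\big\lfloor c-|J_\gamma|/2-Rb_\gamma-R/2\big\rfloor\in\big[0,\ c+R|b_\gamma|\big].$$
The positive request rates are as follows. Private items are requested by one node only.

| Node | Items | Rate |
|---|---|---|
| $r_\gamma$ | negative inputs of $\gamma$ | 2 |
| $r_\gamma$ | $c$ private items served by $h$ | 7 |
| $\gamma$ | positive inputs | 2 |
| $\gamma$ | negative inputs | 4 |
| $\gamma$ | the $R$ items it owns | 9 |
| $\gamma$ | $U_\gamma$ private items served by $o_\gamma$ | 10 |

The gain of $r_\gamma$ is at most $8|J_\gamma|+7c$, and that of $\gamma$ is at most $20|J_\gamma|+9R+10U_\gamma$. Both are at most $30c$. So in a $(1+\frac R{240c})$-approximate PSNE, no deviation gains more than $R/8$.

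Fix such a profile. For an item $i$ owned by $\gamma$, set $z_i=1$ if $\gamma$ or $r_\gamma$ caches it, and $z_i=-1$ otherwise.

**Relays.** For $r_\gamma$, a negative input has value 8 if $z_i=-1$, and at most 6 if $z_i=1$. Its private items have value 7, and all other items have value 0. A best response holds the set $Y$ of negative inputs with $z_i=-1$, and fills the rest with its private items.

Compared with this, the relay loses at least 1 for each missing item of $Y$. It also loses at least 1 for each item it holds that is neither in $Y$ nor one of its private items. Call the items of these two kinds *errors*. There are at most $R/8$ of them.

**Gates.** For node $\gamma$, the owned items have value 9. Every other item has an even value, so it is either *high* (at least 10) or *low* (at most 8). Consider an input that is not an error of $r_\gamma$.

- If it is positive, its value is 10 when $z_i=-1$, and at most 8 when $z_i=1$.
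- If it is negative, its value is 4 when $z_i=-1$, and at least 12 when $z_i=1$.

So it is high exactly when $\sigma_{\gamma i}z_i=-1$. The number of inputs with $\sigma_{\gamma i}z_i=-1$ is $|J_\gamma|/2-R(t_\gamma-b_\gamma)$. The private items of $\gamma$ are high. The total number $H_\gamma$ of high items therefore satisfies
$$R/2+Rt_\gamma-R/8\ \le\ c-H_\gamma\ \le\ R/2+Rt_\gamma+R/8+1.$$

If $t_\gamma\ge2$, then $c-H_\gamma\ge R$. Each missing owned item can take an empty slot or replace a low item, for a gain of at least 1. So at most $R/8$ owned items are missing, and $\xi_\gamma\ge\frac14$.

If $t_\gamma\le-2$, then $H_\gamma\ge c$. Each owned item in the cache can be replaced by a missing high item, for a gain of at least 1. So $\gamma$ holds at most $R/8$ owned items. Its relay holds at most $R/8$ more, since they are errors. Thus $\xi_\gamma\le-\frac14$. ∎

## Appendix D: Proof of Theorem 2

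We need a standard fact of Kashin type. For $N=48m$, there is a matrix $A\in\{\pm1\}^{N\times m}$ with
$$\|A\xi\|_1\ge\tfrac N4\|\xi\|_2\quad\text{for all }\xi\in\mathbb R^m.\tag{10}$$
To see this, choose the rows $a_j$ independently and uniformly. For a unit vector $\xi$, the variable $\langle a_j,\xi\rangle$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|\langle a_j,\xi\rangle|\ge1/\sqrt3$. By symmetrization and contraction [20], with independent signs $\epsilon_j$,
$$\mathbb E\inf_{\|\xi\|_2=1}\|A\xi\|_1\ge\frac N{\sqrt3}-2\,\mathbb E\Big\|\sum_j\epsilon_ja_j\Big\|_2\ge\frac N{\sqrt3}-2\sqrt{Nm}=\frac N{2\sqrt3}>\frac N4.$$

Let $R$ be odd and $m=(65R)^2$. Take $m$ gates with output vector $\xi$, and $N$ gates with output vector $\omega$. All biases are zero. Give the second group the fields $A\xi$, and the first group the fields $-A^{\mathsf T}\omega$. This is an $(R,N)$-network.

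Suppose that it has a consistent state. Separating the fields of absolute value at least 2 from the others gives, for all $j$ and $k$,
$$\omega_j(A\xi)_j\ge\tfrac14|(A\xi)_j|-\tfrac32,\qquad\xi_k(A^{\mathsf T}\omega)_k\le1.$$
Both left sides sum to $\omega^{\mathsf T}A\xi$. Hence $\|A\xi\|_1\le6N+4m\le8N$.

Since $R$ is odd, $|\xi_k|\ge1/(2R)$ for every $k$. So (10) gives $\|A\xi\|_1\ge N\sqrt m/(8R)=65N/8$. This is a contradiction, so no state is consistent.

Given a large $c$, take the largest odd $R$ with $(48\cdot65^2R^2+1)R\le c$. Then $R=\Theta(c^{1/3})$, and there are $O(c^{2/3})$ gates. By Lemma 2, the corresponding game has no $(1+\frac R{240c})$-approximate PSNE. ∎

## Appendix E: Proof of Theorem 3

An instance of Pure-Circuit has variables with values in $\{0,1,\bot\}$. Each variable is an output of exactly one constraint, and each constraint involves three distinct variables. There are two kinds.

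- NOR has inputs $u,v$ and output $w$. If $u=v=0$, then $w=1$. If $u=1$ or $v=1$, then $w=0$.
- PURIFY has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u\in\{0,1\}$, then $v=w=u$.

Finding a satisfying assignment is PPAD-complete [17, Theorem 2.1].

Let $R$ be the largest odd integer with $77R\le c$, so that $R\ge c/231$. Put $\varepsilon_0=1/(240\cdot231)$. By Lemma 2, it suffices to construct suitable $(R,76)$-networks.

Represent a variable $u$ by 32 gates with a common field. Let $S_u\in[-16,16]$ be the sum of their outputs. Read $u$ as 1 if $S_u\ge8$, as 0 if $S_u\le-8$, and as $\bot$ otherwise. In a consistent state, a field of at least 2 gives the value 1, and a field of at most $-2$ gives the value 0.

For NOR, give $w$ the field $-S_u-S_v-12$. It is at least 4 if both inputs are 0, and at most $-4$ if one is 1. For PURIFY, give $v$ and $w$ the fields $S_u-4$ and $S_u+4$. One of them has absolute value at least 4, and both force the value of $u$ when $|S_u|\ge8$. So every consistent state satisfies the constraints.

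**Proof of (b).** Encode a Pure-Circuit instance as above. Take $c$ to be the number of gates plus a large constant. The game has size polynomial in $c$, so $\ell=O(\log c)$, and Theorem 1 guarantees a $(1+\varepsilon_0)$-approximate PSNE. Any such equilibrium yields a solution.

**Proof of (a).** Applying NOR to the two outputs of PURIFY gives NOT, and hence also AND and OR. An AND is 1 if all its inputs are 1, and is 0 if some input is 0. The dual statement holds for OR.

Any nonconstant Boolean function can now be computed as the OR of all its implicants [19]. The result is correct whenever the function has the same value for all ways of replacing the $\bot$ inputs by bits.

Take $m=16R$ *source* gates, and let $z\in\{\pm1\}^{mR}$ be the state of their items. Since $R$ is odd, every source has a nonzero output. We add four layers.

1. For each *candidate* $z'\in\{\pm1\}^{mR}$ and each set $T$ of $4R$ source items, add a variable with field $\frac1{2R}\sum_{i\in T}z'_iz_i$. Let $M_{z'}$ be the AND of these variables over all $T$. Then $M_z=1$, and $M_{z'}=0$ if $z'$ differs from $z$ in at least $4R$ places.
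2. Feed each $M_{z'}$ into a binary tree of PURIFY constraints with $B=2^{mR+2}$ leaves. At most one leaf per tree is $\bot$. Each leaf equal to 1 is a *vote* for $z'$.
3. For each source $k$, compute a variable $V_k$ from the leaves, as the OR of all implicants. It indicates whether more than half of the votes go to candidates in which source $k$ has positive output.
4. Give source $k$ the field $-S_{V_k}$.

Suppose that a state is consistent. The total number $W$ of votes is at least $B$, because $M_z=1$. A candidate with a vote differs from $z$ in fewer than $4R$ places. It therefore gives the wrong output sign for fewer than a quarter of the sources.

By averaging, some source $k$ has its sign given wrongly by at most $W/4$ votes. The correct sign then leads by at least $B/2$, which exceeds the number of $\bot$ leaves. So $V_k=1$ if source $k$ has positive output, and $V_k=0$ otherwise. In either case, the field in step 4 forces an output of the opposite sign. Hence no state is consistent, and Lemma 2 completes the proof. ∎
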